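\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{example}{\sc Example}
\newenvironment{pf}[1][]{\par\noindent{\sc Proof#1.}\ }{\hspace*{\fill}$\bullet$\par\vspace{1ex}}
\newcommand{\N}{{\cal N}}
\newcommand{\C}{{\cal C}}
\newcommand{\ps}{\square}

\begin{document}
\title{The Limits of Identification of Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vit\'anyi and Chater showed that a computable probability can be identified in the limit from a sample if it belongs to a computably enumerable list of halting algorithms. Without some restriction, identification is impossible. We show that their restriction is necessary as well as sufficient, once success may not depend on how the data are presented. First, a set of coin biases is identifiable under every polynomial-time change of parameter if and only if it is contained in a list. Second, a class of computable measures over a finite alphabet, with arbitrary dependence, is identifiable at every pace (the source may pause or stop) if and only if one list accounts for all its typical sequences. Equivalently, one computable Bayesian prior predicts the class with bounded excess logarithmic loss. For i.i.d.\ sentences of finite mean length, the distributions themselves must be on a list. We then drop the invariance requirement and ask which outside information is useless to a learner. Only computable information is: every incomputable oracle makes some new class of measures identifiable. This settles a question of Barmpalias, Fang and Stephan, and the answer differs from the classical one for functions. The same construction shows that almost sure identification is strictly easier than identification on all typical sequences.

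Keywords: identification in the limit, computable measure, Bayesian prediction, robust learning, typicality, oracle
\end{abstract}

\section{Introduction}

A learner watches the output of a random source and wants to know the source. Can this be done in principle, given unlimited data and time? Vit\'anyi and Chater \cite{VC17} gave a positive answer under one hypothesis: the candidate sources can be effectively listed, each by an algorithm that always halts. The learner works through the list until it reaches a candidate that the data never refute. On the other side, Bienvenu, Figueira, Monin and Shen \cite{BFMS} proved that no learner succeeds on all computable sources, or even on all computable coins.

Where between these results is the boundary? The question bears on Bayesian accounts of cognition. A list of sources, supplied with weights, is a computable prior. If every successful learner could be replaced by a list, then Bayesian inference would be as powerful as any method of identification.

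\subsection{Background: Sources that describe themselves}

Taken literally, that statement is false. A source may begin by spelling out its own program. Such sources are identified by copying the program down, and yet no list accounts for them all (Example~\ref{ex.self}). Nobody regards this as induction. It succeeds because source and learner share a convention.

In the learning of functions, B\=arzdi\c{n}\v{s} proposed to exclude such tricks by requiring success to survive transformations of the data. He conjectured that only enumeration would remain. The outcome depends on how the requirement is formulated (Section~\ref{sect.rel}). We use two requirements, one natural for coins and one for streams of symbols.

\subsection{Preview and examples}

Suppose that we want to know a quantity $p$, and observe a coin of bias $\varphi(p)$. Here $\varphi$ is an easily computed response curve, such as that of a sensor. It is reasonable to ask that the ability to identify the bias not hinge on the curve. We show that this is possible exactly when the possible values of $p$ are on a list.

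Next suppose that we listen to a speaker. The speaker may hesitate between symbols, according to some easily computed rule, and may stop altogether. The pauses are plainly audible, so nothing that is said gets lost. It is reasonable to ask that the ability to model what we hear not hinge on the pace. We show that a learner with this ability can be converted into a single computable prior that predicts everything the learner identifies. The learner may be arbitrary, and its guesses along the way may be programs that never halt.

Finally, suppose that the learner is born with an infinite store of information, an oracle. In the classical theory of learning functions, some incomputable oracles are worthless: whatever can be learned with them can be learned without them. We show that this never happens for probabilities.

\section{The formal framework}

\subsection{Preliminaries}

The alphabet $L$ is either $\N=\{0,1,\ldots\}$ or a finite initial segment of $\N$. We write $\epsilon$ for the empty string and $X_{1:n}$ for the first $n$ symbols of $X\in L^\infty$. Logarithms are binary. A {\em semimeasure} is a function $m:L^*\to[0,1]$ with $\sum_a m(xa)\le m(x)$. It is a {\em measure} if equality holds and $m(\epsilon)=1$. A {\em halting algorithm} for a measure $\mu$ returns, on every input $(x,k)$, a rational within $2^{-k}$ of $\mu(x)$. Its program number is an {\em index} of $\mu$. The same terms apply to real numbers and probability mass functions. A {\em list} is a computably enumerable (c.e.) set of halting algorithms.

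\begin{definition}\label{def.typ}\rm
A sequence $X$ is {\em typical} for a computable measure $\mu$ if for every lower semicomputable semimeasure $m$ there is a constant $C$ with $m(X_{1:n})\le C\mu(X_{1:n})$ for all $n$.
\end{definition}

This is a standard form of Martin-L\"of randomness \cite{Le73,LV08}. The typical sequences have $\mu$-measure one.

\begin{definition}\rm
A {\em learner} is a total computable map $M$ from strings to program numbers. It {\em succeeds} on $X$ if $M(X_{1:n})$ is eventually constant, and its final value is an index of a measure for which $X$ is typical. It identifies a class $\C$ of computable measures {\em certainly} if it succeeds on every sequence typical for a member of $\C$. It does so {\em almost surely} if, for each $\mu\in\C$, it succeeds on $\mu$-almost every sequence.
\end{definition}

\begin{definition}\rm
A {\em link} is a function $\varphi:[0,1]\to[0,1]$ computable in polynomial time in the sense of \cite{KF82}. That is, a machine that may ask for approximations of $p$ finds $\varphi(p)$ to within $2^{-k}$ in time polynomial in $k$.
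\end{definition}

\begin{definition}\label{def.pace}\rm
Let $\ps\notin L$ denote a pause. A {\em pace} is a polynomial-time predicate $\pi$ on $(L\cup\{\ps\})^*$, with symbols of $L$ written in binary. The sequence $X^\pi$ is generated from the empty string as follows. If the string $y$ produced so far satisfies $\pi$, append the next unread symbol of $X$. Otherwise append $\ps$.

A learner identifies $\C$ {\em at every pace} if it succeeds on every sequence $y\ps^\infty$, and on $X^\pi$ for every pace $\pi$, every $\mu\in\C$ and every $X$ typical for $\mu$. The almost sure version has ``$\mu$-almost every $X$'' instead.
\end{definition}

The clause about $y\ps^\infty$ is automatic if some member of $\C$ gives all strings positive probability, because a pace may stop the source for good.

\subsection{Related work}\label{sect.rel}

Identification in the limit is due to Gold \cite{Go67}. Angluin \cite{An88} and Vit\'anyi and Chater \cite[Theorem 1]{VC17} show that a member of a list of probability mass functions can be identified almost surely from i.i.d.\ draws. Theorem 2 of \cite{VC17} shows that a list of measures can be identified certainly. The impossibility of identifying all computable coins is proved in \cite{BFMS}. Barmpalias, Fang and Stephan \cite{BFS} transfer results between the learning of functions and of measures, for suitably parametrized families.

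For functions, Fulk \cite{Fu90} refuted the conjecture of B\=arzdi\c{n}\v{s} in the form where each transformed class may have its own learner; see also \cite{JSW01}. Ott and Stephan \cite{OS02} proved that it holds if one learner must handle the images under all primitive recursive operators. Theirs is the closest predecessor of our first three theorems, and the idea of one learner for all transformations comes from it. Here the data are random and need not determine the source, and the transformations are more restricted. Waiting until a learner either changes its mind or lets its hypothesis halt is an old device \cite{BB75}. The majority vote in Theorem~\ref{theo.iid} goes back to \cite{LMSS}.

An oracle is called {\em low} for a learning problem if every class learnable with it is learnable without it. For functions, the low oracles are the computable ones and those of 1-generic degree below the halting problem \cite{GP89,SS91,F94}. Barmpalias, Fang and Stephan prove that an oracle that is low for measures is low for functions, and leave the converse open \cite[Corollary 1.13]{BFS}.

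\subsection{Results}

Section~\ref{sect.iid} gives two converses to Theorem 1 of \cite{VC17}, and Section~\ref{sect.meas} gives a converse to its Theorem 2. Section~\ref{sect.or} determines the low oracles, and separates almost sure from certain identification. Section~\ref{sect.pred} draws the consequence for prediction. The proofs are in the Appendix.

\section{Probability Mass Functions and I.I.D. Drawing}\label{sect.iid}

We begin with a coin. The learner identifies its bias if, almost surely, its guesses settle on an index of that real number.

\begin{theorem}\label{theo.coin}
{\sc Identification under Every Link.}
For a nonempty set $S\subseteq[0,1]$ the following are equivalent.

(i) One learner identifies the bias $\varphi(p)$ for every $p\in S$ and every link $\varphi$.

(ii) $S$ is contained in a list of real numbers.
\end{theorem}

The idea is to shape $\varphi$ like a staircase at infinitely many scales. Each step is so nearly flat that, for a long time, the learner cannot tell the coin from one with rational bias. We can compute what the learner says on rational coins. Its final guess therefore tells us which step $p$ is on, and we never have to run that guess. At a given scale $p$ may lie between two steps. So we use three staircases that rise in different places, and take a vote.

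No list contains all computable reals. Theorem~\ref{theo.coin} thus explains why the computable coins cannot all be identified, and shows that the same obstruction applies to every class of coins closed under links.

Now consider a language. We view $a\in\N$ as a sentence of about $\log(a+1)$ letters, and say that $p$ has {\em finite mean length} if $\sum_a p(a)\log(a+1)<\infty$.

\begin{theorem}\label{theo.iid}
{\sc I.I.D. Identification at Every Pace.}
Let ${\cal P}$ be a class of computable probability mass functions on $\N$, each of finite mean length. The following are equivalent.

(i) The i.i.d.\ measures of the members of ${\cal P}$ are almost surely identifiable at every pace.

(ii) ${\cal P}$ is contained in a list of probability mass functions.
\end{theorem}

In (i) the learner need only find some measure for which the data are typical. The conclusion is nevertheless that the true probabilities, exactly, are on a list.

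\section{Computable Measures}\label{sect.meas}

With dependent data a sequence does not determine its source. The appropriate conclusion is then that a list accounts for the typical sequences.

\begin{theorem}\label{theo.meas}
{\sc Measure Identification at Every Pace.}
Let $L$ be finite and let $\C$ be any class of computable measures on $L^\infty$. The following are equivalent.

(i) $\C$ is identifiable at every pace.

(ii) There is a list of measures such that, for every $\mu\in\C$, every $X$ typical for $\mu$ is typical for a member of the list.

(iii) There is one computable measure $\nu$ such that, for every $\mu\in\C$ and every $X$ typical for $\mu$,
\[
\sup_n\ \log\frac{\mu(X_{1:n})}{\nu(X_{1:n})}<\infty .
\]
The equivalence also holds with ``$\mu$-almost every $X$'' throughout.
\end{theorem}

Condition (iii) says that the total logarithmic loss of predicting with $\nu$ exceeds that of the true source by at most a constant.

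The obstacle to obtaining $\nu$ from a learner is that its current guess may never halt, and so cannot be used for prediction. Pauses remove the obstacle. If the source fell silent after its next symbol, the learner would eventually have to give up any guess that does not halt. So we can wait until the guess either produces a probability for that symbol or is given up. In the second case we give the symbol negligible probability. We then choose a pace whose pauses last as long as these waits. At that pace, every symbol that we neglected costs the learner a change of mind, and a successful learner makes only finitely many.

\begin{example}\label{ex.self}\rm
For every program $e$ that computes an infinite binary sequence $f_e$, take the point mass on $1^e0f_e$. This class is identified by reading $e$. Given a computable measure $\nu$, the recursion theorem provides an $e$ for which the $\nu$-probabilities of the prefixes of $1^e0f_e$ tend to zero. Hence (iii) fails, and the class is not identifiable at every pace. Some invariance requirement is therefore needed in Theorem~\ref{theo.meas}.
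\end{example}

\section{Oracles}\label{sect.or}

We return to identification as defined in \cite{VC17}, without links or pauses. The learner may now query an infinite binary sequence $A$. Its guesses are still ordinary programs.

\begin{theorem}\label{theo.or}
{\sc Every Incomputable Oracle Helps.}
For every incomputable $A$ there is a class $\C$ of computable measures on $\{0,1\}^\infty$ with the following properties.

(i) A learner with oracle $A$ identifies $\C$ certainly, and its final guess is always a member of $\C$.

(ii) For every learner without oracle and every $k$, there is a member of $\C$ on which it succeeds with probability at most $2^{-k}$.
\end{theorem}

So an oracle is low for measures if and only if it is computable. This holds for certain and for almost sure identification, and whether or not the final guess must lie in the class. Since there are 1-generic sets below the halting problem, the question of \cite{BFS} has a negative answer.

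The source in the proof makes claims of the form ``$\tau$ is a prefix of $A$.'' After a true claim it may fall silent, and a learner has to react to that possibility. A learner without the oracle must react to many mutually incompatible claims, or else it would compute $A$. The source collects such claims and makes one of them at random. The unaided learner then always reacts, while the claim is rarely true. A deterministic source cannot do this, since it has to commit itself to one claim.

The two theorems of \cite{VC17} use different standards of success, almost sure and certain. A variant of the construction shows that the difference is real.

\begin{theorem}\label{theo.sep}
{\sc Almost Sure versus Certain Identification.}
Some class of computable measures on $\{0,1\}^\infty$ is identifiable almost surely but not certainly.
\end{theorem}

\section{Prediction}\label{sect.pred}

Two measures that share a typical sequence can disagree sharply about its next symbol. This is the black swan discussed in \cite{VC17}. By an argument of Vovk \cite{Vo87} their total disagreement is finite. Together with Theorem~\ref{theo.meas} this gives the following.

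\begin{corollary}\label{cor.pred}
If $L$ is finite and $\C$ is identifiable at every pace, then there is one computable measure $\nu$ such that
\[
\sum_{n\ge0}\sum_{a\in L}\Big(\sqrt{\mu(a|X_{1:n})}-\sqrt{\nu(a|X_{1:n})}\Big)^2<\infty
\]
for every $\mu\in\C$ and every $X$ typical for $\mu$.
\end{corollary}

The predictor $\nu$ returns an answer after every history, although the learner from which it is built need not have a usable hypothesis at any given time.

\section{Conclusion}

The enumerability hypothesis of \cite{VC17} marks the exact limit of identification for learners that are indifferent to the response curve of a coin or to the pace of a stream. Whatever such a learner can identify is accounted for by one computable prior. Our converses concern learners that settle on a single program. We make no claim about learners that need only settle on a meaning, and we do not characterize the classes that are identifiable without any invariance. For those classes, Theorem~\ref{theo.or} shows that the theory differs from the classical theory for functions: random data allow every incomputable oracle to be put to use.

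\appendix

\subsection{Computability}

\begin{lemma}\label{lem.repair}
From an integer $k_0$ and a total algorithm for rationals $r_k\in[0,1]$, $k\ge k_0$, one can compute a halting algorithm for a real in $[0,1]$. This real equals $x$ whenever $|r_k-x|\le2^{-k}$ for all $k\ge k_0$.
\end{lemma}
\begin{pf}
Freeze the sequence at the first $k$, if any, with $|r_{k+1}-r_k|>2^{1-k}$. The resulting sequence converges, and its $k$th term is within $2^{2-k}$ of the limit. Under the stated condition it is never frozen.
\end{pf}

\begin{lemma}\label{lem.anti}
A c.e.\ set $W$ of binary strings that contains every prefix of an incomputable $A$ contains infinitely many pairwise incomparable strings.
\end{lemma}
\begin{pf}
Strings that first disagree with $A$ at different positions are incomparable. If members of $W$ first disagree with $A$ at only finitely many positions, then for some $n$ every member of $W$ extending $A_{1:n}$ is a prefix of $A$. Enumerating these members computes $A$.
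\end{pf}

\subsection{Measures and Pauses}

Call a string {\em $\pi$-consistent} if it is a prefix of some $X^\pi$. For a semimeasure $m$ on $L^*$, put $m^\pi(y)=m(x)$ if $y$ is $\pi$-consistent and $x$ is $y$ with its pauses deleted. Put $m^\pi(y)=0$ if $y$ is not $\pi$-consistent. Then $m^\pi$ is a semimeasure. The operation preserves measures, computability and lower semicomputability, uniformly in $\pi$.

\begin{lemma}\label{lem.easy}
Given a list of measures on $L^\infty$, there is a learner that succeeds on every $y\ps^\infty$, and on $X^\pi$ for every pace $\pi$ and every $X$ typical for a member of the list.
\end{lemma}
\begin{pf}
We first show that if $X$ is typical for $\mu$, then $X^\pi$ is typical for $\mu^\pi$. Let $m$ be a lower semicomputable semimeasure on strings with pauses. Let $y_x$ be the shortest $\pi$-consistent string that gives $x$ when its pauses are deleted. Put $m'(x)=m(y_x)$, or $0$ if there is no such string. The strings $y_{xa}$ are incomparable extensions of $y_x$, so $m'$ is a lower semicomputable semimeasure. If a prefix $y$ of $X^\pi$ gives $x$, then
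\[
m(y)\le m'(x)\le C\mu(x)=C\mu^\pi(y).
\]
The paces can be enumerated by attaching polynomial clocks to programs. So the measures $\mu^\pi$ with $\mu$ on the list, together with the point masses on the sequences $y\ps^\infty$, form a list. Mix them with weights $1/2,1/4,\ldots$. The mixture is computable, and a sequence typical for a component is typical for it. The learner that always names the mixture succeeds.
\end{pf}

A learner that names a single component is provided by \cite[Theorem 2]{VC17}. The next lemma is the converse of Lemma~\ref{lem.easy}.

\begin{lemma}\label{lem.main}
Suppose that on every sequence $y\ps^\infty$ the learner $M$ settles on an index of some measure. Then there are a pace $\pi$ and a positive, rational-valued, exactly computable semimeasure $\nu$ on $L^*$ with the following property. If $M$ succeeds on $X^\pi$, then
\[
\sup_n\ m(X_{1:n})/\nu(X_{1:n})<\infty
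\]
for every lower semicomputable semimeasure $m$. If $L$ is finite, $\nu$ can be taken to be a measure.
\end{lemma}
\begin{pf}
Let $\beta(x_1\ldots x_n)=\prod_i2^{-x_i-1}$. This is a positive semimeasure.

{\em The search.} Let $y$ be a string with pauses and let $a\in L$. Let $z$ be $ya$ with its pauses deleted, $n=|z|$, and $h=M(y)$. Run the following two computations in parallel until one ends.

(a) Look for $u\ge0$ with $M(ya\ps^u)\ne h$.

(b) Run program $h$ on $(ya,k)$, where $k$ is least with $2^{-k}\le2^{-n-3}\beta(z)$. Read the output as a rational $r$, clipped to $[0,1]$.

If (a) never ends, then $h$ is the final guess on $ya\ps^\infty$, so (b) ends. Let $T(y,a)$ be the number of steps taken. If the search ends by (a), then $u\le T(y,a)$. The {\em value} of the search is $0$ if it ends by (a), and $(1+3\cdot2^{-n-1})(r+\beta(z))$ if it ends by (b). In the second case, if $h$ is an index of a measure $\rho$ and $v=\rho(ya)+\beta(z)$, then $|r+\beta(z)-v|\le2^{-n-3}v$. Hence
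\begin{equation}\label{eq.w}
(1+2^{-n})\,v\ \le\ \text{value}\ \le\ (1+2^{1-n})\,v .
\end{equation}

{\em The pace.} Let $\pi$ hold for strings without symbols of $L$, and for $ya\ps^u$ exactly when $T(y,a)\le u$. This is decided in polynomial time by simulating $u$ steps of the search. Define $\hat\epsilon=\epsilon$ and $\widehat{xa}=\hat xa\ps^{T(\hat x,a)}$. If $x$ is a prefix of $X$, then $\hat x$ is a prefix of $X^\pi$.

{\em The semimeasure.} Let $w(\epsilon)=0$, and let $w(xa)$ be the value of the search for $(\hat x,a)$. If $w(x)=0$, put $c(a|x)=0$. Otherwise put, successively for $a=0,1,\ldots$,
\[
c(a|x)=\min\Big\{\frac{w(xa)}{w(x)},\ 1-\sum_{b<a}c(b|x)\Big\}.
\]
Define $\nu(\epsilon)=1$ and
\[
\nu(xa)=\nu(x)\Big[(1-2^{-|x|-1})\,c(a|x)+2^{-|x|-1}\,2^{-a-1}\Big].
\]
The brackets are positive rationals whose sum over $a$ is at most one. If $L$ is finite, increase the last of them to make the sum one.

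{\em The bound.} Suppose that $M$ succeeds on $X^\pi$ with final guess $h$, an index of $\rho$. Choose $n_0$ such that the guess is $h$ from $\widehat{X_{1:n_0}}$ on. Write $v(xa)=\rho(\hat xa)+\beta(xa)$.

For $n\ge n_0$ and $x=X_{1:n}$, the search for $(\hat x,X_{n+1})$ cannot end by (a), since the string found would be a prefix of $X^\pi$. So for $n>n_0$, \eqref{eq.w} gives $w(x)\ge(1+2^{-n})v(x)>0$. Since $M(\hat x)=h$, it also gives $w(xb)\le(1+2^{-n})v(xb)$ for every $b\in L$, however that search ends. Moreover
\[
\sum_bv(xb)\le\rho(\hat x)+\beta(x)\le v(x).
\]
Thus $\sum_bw(xb)\le w(x)$, and $c(b|x)=w(xb)/w(x)$ for all $b$. These ratios telescope along $X$, and $\prod_n(1-2^{-n-1})>0$. So there is $\delta>0$ such that, for all $n>n_0$,
\[
\nu(X_{1:n})\ge\delta\,w(X_{1:n})\ge\delta\,\rho(y_n),\qquad y_n=\widehat{X_{1:n-1}}X_n .
\]
Finally, $X^\pi$ is typical for $\rho$, so $m(X_{1:n})=m^\pi(y_n)\le C\rho(y_n)$.
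\end{pf}

\subsection{Proofs of the Theorems}

\begin{pf}[ of Theorem~\ref{theo.coin}]
Assume (ii). Run every polynomially clocked machine on every real of the list, clip the outputs to $[0,1]$, and apply Lemma~\ref{lem.repair}. This gives a list containing every $\varphi(p)$. By \cite[Theorem 1]{VC17}, (i) follows.

Assume (i), with learner $M$. Constant rational functions are links, so $M$ identifies every rational bias.

{\em Three staircases.} Let $G_k$ be the set of multiples of $2^{-k}$ in $[0,1]$. For $j\in\{0,1,2\}$ and $p=(i+z)2^{-k}$, with $i$ an integer and $0\le z\le1$, put
\[
\psi^j_k(p)=\big(i+\min\{1,\max\{0,3z-j\}\}\big)2^{-k}.
\]
This function is nondecreasing, has Lipschitz constant 3, and is within $2^{-k}$ of the identity. Its value lies in $G_k$ unless $j<3z<j+1$. So for each $p$ and $k$, its value lies in $G_k$ for at least two $j$.

We shall choose integers $1=k_1<k_2<\cdots$. Put $\varphi_0^j=0$ and
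\[
q^j_n(g)=\varphi^j_{n-1}(g)+2^{-k_n}g,\qquad \varphi^j_n(p)=q^j_n\big(\psi^j_{k_n}(p)\big).
\]
By induction, $q_n^j$ is strictly increasing, and $\varphi^j_n$ is a nondecreasing map of $[0,1]$ into itself with Lipschitz constant at most $(3^{n+1}-3)/2$. Both map rationals to rationals. It follows that
\begin{equation}\label{eq.step}
\|\varphi^j_n-\varphi^j_{n-1}\|_\infty\le3^n2^{-k_n}.
\end{equation}

{\em Stage $n$.} Given $k_1,\ldots,k_n$, search for $t_n\ge n$ and finite sets $F^j_n(g)$ of program numbers, for $j\in\{0,1,2\}$ and $g\in G_{k_n}$, such that:

(a) for each $j$, the sets $F^j_n(g)$ are pairwise disjoint;

(b) after $t_n$ tosses of a coin of bias $q^j_n(g)$, the guess of $M$ lies in $F^j_n(g)$ with probability greater than $1-2^{-n}$.

These conditions are decidable. They can be met, because for fixed $j$ the finitely many biases are distinct rationals, $M$ identifies each, and distinct reals have disjoint sets of indices.

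Let $s_n$ be the total number of steps used through stage $n$, counted so that $s_n\ge t_n$ and $s_n>s_{n-1}$. Put $k_{n+1}=2s_n+2n+3$. By \eqref{eq.step}, $\varphi^j_n$ converges uniformly to a function $\varphi^j$, and
\begin{equation}\label{eq.close}
\|\varphi^j-\varphi^j_n\|_\infty\le2^{-2s_n}\le2^{-n}/t_n .
\end{equation}

Each $\varphi^j$ is a link. To compute it to within $2^{-k}$, simulate $k$ steps of the construction, and let $n$ be the first unfinished stage. Then $s_n>k$, so $\varphi_n^j$ is within $2^{-k-1}$ of $\varphi^j$. The numbers $n,k_1,\ldots,k_n$ are known and are $O(k)$. By the Lipschitz bound, $O(k)$ digits of $p$ suffice, and $\varphi_n^j$ is evaluated by $O(k)$ operations on numbers of $O(k)$ digits.

{\em Recovering $p$.} Let $p\in S$. For each $j$ there are a program $e_j$ and $\eta>0$ such that, on the coin $\varphi^j(p)$, the learner settles on $e_j$ with probability greater than $\eta$. For large $n$, its guess at time $t_n$ is then $e_j$ with probability greater than $\eta$.

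Suppose that $g=\psi^j_{k_n}(p)$ lies in $G_{k_n}$. By \eqref{eq.close}, the laws of $t_n$ tosses of the coins $\varphi^j(p)$ and $q^j_n(g)$ differ by at most $2^{-n}$ in total variation. So on the coin $\varphi^j(p)$ the guess falls outside $F^j_n(g)$ with probability less than $2^{1-n}$. For large $n$ this forces $e_j\in F^j_n(g)$.

Let $g^j_n$ be the unique point whose set $F^j_n(\cdot)$ contains $e_j$, or $0$ if there is none. Let $r_n$ be the median of $g^0_n,g^1_n,g^2_n$. For all $n$ from some $n_0$ on, at least two of these points are within $2^{-k_n}\le 2^{-n}$ of $p$, and hence so is $r_n$. The sequence $r_n$ is total and computable for {\em every} triple $(e_0,e_1,e_2)$, since these programs are never run. Applying Lemma~\ref{lem.repair} to all $(e_0,e_1,e_2,n_0)$ gives a list containing $S$.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.iid}]
Lemma~\ref{lem.easy} shows that (ii) implies (i). Assume (i), and take $\nu$ from Lemma~\ref{lem.main}. Let $p\in{\cal P}$, and write $p$ also for its i.i.d.\ measure.

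Under $p$, the ratio $R_n=\nu(X_{1:n})/p(X_{1:n})$ is a nonnegative supermartingale, so it converges almost surely. By Lemma~\ref{lem.main} with $m=p$, its limit is positive. Choose $c>0$ and $n_1$ such that the event
\[
E=\{c\le R_n\le1.1\,c\ \text{ for all }n\ge n_1\}
\]
has positive probability. By L\'evy's zero-one law there is a string $\sigma$ with $|\sigma|\ge n_1$, $p(\sigma)>0$ and $p(E|\sigma)\ge0.9$. Then $\nu(\sigma)\le1.1\,c\,p(\sigma)$. For $F\subseteq\N^n$, write $\nu(\sigma F)=\sum_{y\in F}\nu(\sigma y)$. We have $\nu(\sigma F)\ge c\,p(\sigma)(p(F)-0.1)$. Consequently, for every $n$,
\begin{equation}\label{eq.maj}
p(F)\ge0.7\quad\Longrightarrow\quad\nu(\sigma F)>\nu(\sigma)/2 .
\end{equation}

Let $G(b)=\sum_{a\le b}p(a)$, and let the integer $C$ bound the mean length. Markov's inequality gives $1-G(b)\le C/\log(b+2)$. Given $b$ and $k$, put $n=4^{k+1}$ and $B=\{0,\ldots,2^{n^2}\}^n$. Let $f(y)$ be the fraction of the symbols of $y$ that are at most $b$. Let $r_k(b)$ be the least $r\in\{0,1/n,\ldots,1\}$ with
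\[
\nu\big(\sigma\{y\in B:f(y)\le r\}\big)\ge\nu(\sigma)/2,
\]
or $1$ if there is none. Since $B$ is finite, $r_k(b)$ is a total computable function of $\sigma,b,k$.

The set $F=\{y\in B:|f(y)-G(b)|\le2^{-k}\}$ has $p(F)\ge1-1/16-C/n$, by Chebyshev's inequality and the tail bound. This is at least $0.7$ for $k\ge k_0$, where $k_0$ does not depend on $b$. By \eqref{eq.maj}, $F$ carries more than half of $\nu(\sigma)$ and its complement carries less than half. Hence $|r_k(b)-G(b)|\le2^{-k}$ for $k\ge k_0$.

For an arbitrary triple $(\sigma,k_0,C)$, Lemma~\ref{lem.repair} turns the $r_k(b)$ into uniformly computable reals $\tilde G(b)\in[0,1]$. The function
\[
b\mapsto\max\{\tilde G(0),\ldots,\tilde G(b),\ 1-C/\log(b+2)\}
\]
is the distribution function of a computable probability mass function. For the triple found above it equals $G$. Running through all triples gives the required list.
\end{pf}

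\begin{pf}[ of Theorem~\ref{theo.meas}]
Lemma~\ref{lem.main} with $m=\mu$ shows that (i) implies (iii). If $X$ is typical for $\mu$ and $\mu/\nu$ is bounded along $X$, then $X$ is typical for $\nu$. So (iii) implies (ii), with a list of one member. Lemma~\ref{lem.easy} shows that (ii) implies (i). Each step holds sequence by sequence, and so applies to the almost sure version too.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.or}]
Let $\langle\cdot,\cdot\rangle$ denote computable codings of pairs by natural numbers, and let $[j]$ be the codeword $1^{j+1}0$. Our data consist of codewords separated by zeros, so they can be parsed uniquely. The first codeword is the {\em header}. A later codeword $[\langle\tau,w\rangle]$, with $\tau$ a binary string and $w\in\N$, is a {\em claim}. It is {\em true} if $\tau$ is a prefix of $A$.

{\em The construction.} For each $i=\langle e,k\rangle$ we describe a computation that makes no use of $A$. Let $M$ be the partial function computed by program $e$. Round $s=1,2,\ldots$ starts with a finite prefix-free set $\Sigma_s$ of strings, with positive rational weights $\mu_i(\sigma)$ that sum to one. Initially $\Sigma_1=\{[i]\}$. Put $m_s=2^{s+k}$.

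Let $\sigma\in\Sigma_s$, $h=M(\sigma)$ and $x=\sigma[\langle\tau,w\rangle]$. We say that $w$ {\em answers} $\tau$ at $\sigma$ if one of the following holds.

(a) $M(x0^u)$ is defined and differs from $h$, for some $u\ge0$.

(b) For some $j$, program $h$ halts on $(x,j)$ with an output $r$ such that $r+2^{-j}<2^{-s}\mu_i(\sigma)/m_s$.

Both conditions are c.e. Call $\sigma$ {\em served} once answers have been found at $\sigma$ for $m_s$ pairwise incomparable strings $\tau$. The round enumerates answers until the served strings have total weight at least $1-2^{-k}$.

Suppose that this happens after $T\ge1$ steps. Every $u$ found in (a) is then at most $T$. To form $\Sigma_{s+1}$, replace each served $\sigma$ by the $m_s$ strings $\sigma[\langle\tau,w\rangle]0^T$ given by its answers, each of weight $\mu_i(\sigma)/m_s$. Replace every other $\sigma$ by $\sigma0^T$, with unchanged weight. If all rounds end, the weights define a computable measure $\mu_i$. A program that computes it in this case is obtained effectively from $i$.

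Of the $m_s$ new claims after a served string, at most one is true. So the members of $\Sigma_s$ that contain a true claim have total weight at most
\begin{equation}\label{eq.true}
\sum_{t<s}1/m_t<2^{-k}.
\end{equation}

{\em The class.} If all rounds for $i$ end, put into $\C$ the measure $\mu_i$ and its conditional measures $\mu_i(\cdot|x)$, for $\mu_i(x)>0$. Here $\mu_i(\cdot|x)$ is the law of the whole sequence given that it begins with $x$. If round $s$ never ends, put into $\C$ the point masses on all sequences
\begin{equation}\label{eq.pm}
\sigma[\langle\tau,w\rangle]0^\infty,
\end{equation}
where $\sigma\in\Sigma_s$ contains no true claim, $\tau$ is a prefix of $A$, and $w\in\N$.

{\em Proof of (i).} For a string $x=\sigma[j]$ with header $[i]$, let $H(x)$ be the following program for the probability of a string $y$. Simulate the construction for $i$ until a round $s$ starts with $\sigma\in\Sigma_s$. Run that round for $|y|$ steps. If it has not ended, return $1$ if $y$ is a prefix of $x0^\infty$ and $0$ otherwise. If it has ended, continue the simulation and return $\mu_i(y|x)$.

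If round $s$ never ends, $H(x)$ computes the point mass on $x0^\infty$. If all rounds end and $x0^T\in\Sigma_{s+1}$, then $H(x)$ computes $\mu_i(\cdot|x)$. Indeed its first branch is used only when $|y|<T$, and there the two measures agree.

The learner reads the header and guesses the program for $\mu_i$. It checks each claim against $A$. At the first prefix $x$ that ends in a true claim, it changes to $H(x)$ for good. On a sequence \eqref{eq.pm} it thus finds the point mass. If all rounds end, a sequence typical for $\mu_i$ or for one of its conditional measures is typical for $\mu_i$, and for $\mu_i(\cdot|x)$ for each of its prefixes $x$. Either possible final guess is then correct and lies in $\C$.

{\em Proof of (ii).} Let program $e$ compute a learner $M$, and let $i=\langle e,k\rangle$. We may assume that $M$ succeeds on every point mass in $\C$, since otherwise we are done.

Suppose that round $s$ never ends. Let $\sigma\in\Sigma_s$ contain no true claim, and let $\tau$ be a prefix of $A$. If (a) fails for $w=0$, then $h=M(\sigma)$ is the final guess on a sequence \eqref{eq.pm}, so it is an index of a measure $\rho$. The strings $\sigma[\langle\tau,w\rangle]$, $w\in\N$, are pairwise incomparable. Their $\rho$-probabilities therefore tend to zero, and (b) holds for some $w$. So the c.e.\ set of strings answered at $\sigma$ contains every prefix of $A$. By Lemma~\ref{lem.anti}, $\sigma$ is eventually served. By \eqref{eq.true} the round ends, a contradiction.

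Hence $\mu_i\in\C$. For each $s$, with $\mu_i$-probability at least $1-2^{-k}$ the prefix of $X$ in $\Sigma_s$ is served. With at least this probability, that happens for infinitely many $s$. Suppose that $M$ settles on such an $X$, with a final guess that is an index of a measure $\rho$. In a sufficiently late served round, the answer that $X$ follows is not of type (a), because $\sigma$ and $x0^u$ are both prefixes of $X$. So it is of type (b), and $\rho(x)<2^{-s}\mu_i(x)$. This holds for infinitely many $s$, so $X$ is not typical for $\rho$. Thus $M$ succeeds with probability at most $2^{-k}$.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.sep}]
Let $Z$ be typical for the fair coin and the pointwise limit of uniformly computable sequences $Z^{(t)}$. Chaitin's $\Omega$ is an example \cite{LV08}. For a binary string $z$, let $l(z)$ be the length of its longest common prefix with $Z^{(|z|)}$. Let $D$ be the decidable set of $z$ such that $l(z)>l(z')$ for all proper prefixes $z'$. Then $Z$ is the only sequence with infinitely many prefixes in $D$.

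Modify the preceding construction as follows. Put $m_s=2$, and use only the strings $\tau=0$ and $\tau=1$. The {\em label} of a string is the sequence of bits $\tau$ in its claims. A claim is now {\em true} if the label up to and including it lies in $D$. In round $s$, every $\sigma\in\Sigma_s$ is replaced by two strings $\sigma[\langle\tau,w\rangle]0^T$ of equal weight, one for each $\tau$. For a true claim, $w$ must answer $\tau$ at $\sigma$, and the round lasts until all such answers are found. For any other claim, $w=0$.

If all rounds end, put $\mu_i$ into the class. If round $s$ never ends, put in the point masses \eqref{eq.pm} for all $\sigma\in\Sigma_s$ and all true final claims.

Consider the learner that guesses $\mu_i$ and changes to $H(x)$ at {\em every} prefix $x$ ending in a true claim. It needs no oracle. It succeeds on the point masses, and on each $\mu_i$-typical sequence whose label is not $Z$. Under $\mu_i$ the label is a sequence of fair coin tosses, so this learner identifies the class almost surely.

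Suppose that $M$ identifies the class certainly, and let $i$ correspond to $M$. As before, every true claim is answered, so all rounds end. As before, $M$ fails on the sequence $X$ with label $Z$, which follows an answer in infinitely many rounds.

But $X$ is typical for $\mu_i$. Let $\sigma_z\in\Sigma_{|z|+1}$ have label $z$, and let $m$ be a lower semicomputable semimeasure. Then $z\mapsto m(\sigma_z)$ is one too. If $z\tau$ is a prefix of $Z$ and the prefix $y$ of $X$ lies between $\sigma_z$ and $\sigma_{z\tau}$, then $m(y)\le m(\sigma_z)\le C2^{-|z|}\le2C\mu_i(y)$. This contradicts the assumption on $M$.
\end{pf}

\begin{pf}[ of Corollary~\ref{cor.pred}]
Take the positive measure $\nu$ of Lemma~\ref{lem.main}, so that $X$ is typical for both $\mu$ and $\nu$. For $\mu(x)>0$ let $B(x)=\sum_a\sqrt{\mu(a|x)\nu(a|x)}$, which lies in $(0,1]$. Put
\[
m(x)=\sqrt{\mu(x)\nu(x)}\Big/\prod_{n<|x|}B(x_{1:n})
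\]
if $\mu(x)>0$, and $m(x)=0$ otherwise. This is a lower semicomputable semimeasure. Along $X$ it is at most $C\min\{\mu,\nu\}\le C\sqrt{\mu\nu}$. Hence $\prod_nB(X_{1:n})\ge1/C$, and so $\sum_n(2-2B(X_{1:n}))<\infty$. This is the sum in the corollary.
\end{pf}

\end{document}
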